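# Linear Versus Sublinear Convergence of Splitting Methods for Isotropic Total Variation Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the choice of variable splitting can change the order of convergence in isotropic total variation (TV) reconstruction, for more than exceptional data. We show that it can. We assume fixed parameters, exactly solved subproblems, and an imaging matrix that does not annihilate constants. The algorithms of Chen, Hager, Huang, Phan, Ye, and Yin, which split off the image or the coil images, then converge linearly on every problem, without strong convexity. Split Bregman, Bregman operator splitting, and the Chambolle–Pock method split off the gradient. Under their usual step size conditions, we prove that their iterates always have image error $o(k^{-1/2})$ and objective error $o(k^{-1})$. Both exponents are sharp. For a straight edge beside a triangle of unobserved pixels of side $d$, we exhibit an open set of data on which the image error has exact order $k^{-2^{d-1}/(2^d-1)}$. The upper bound holds for all starting points, and the lower bound for an open set of starting points that has density one at a solution.

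**Key words.** image reconstruction, variable splitting, total variation, convergence rate, strict complementarity

**AMS subject classifications.** 90C25, 68U10, 65K10

## 1. Introduction.

In this paper we study how variable splitting affects the order of convergence of algorithms for the problem

$$\min_{u\in\mathbb C^N}\ \Phi(u)=\|u\|_{TV}+H(u),\qquad H(u)=\lambda\|Au-f\|^2. \tag{1}$$

Here $u$ is an image, $f$ is the data, $\lambda>0$, and $\|\cdot\|_{TV}$ is the isotropic total variation. In partially parallel magnetic resonance imaging (PPI),

$$A=(M\mathcal FS_1;\dots;M\mathcal FS_K), \tag{2}$$

where $M$ is a sampling mask, $\mathcal F$ is the Fourier transform, and the diagonal matrices $S_j$ are coil sensitivities.

Chen, Hager, Huang, Phan, Ye, and Yin [4] proposed three algorithms for (1). Alternating minimization (AM) and its multiplier version (ADMM) use the splitting $v=u$. The third, APD, uses $v_j=S_ju$. In their experiments all three were much faster than Bregman operator splitting (BOS) [20], which uses the gradient splitting $w=Du$. Their analysis gives a linear rate for AM when $A$ is injective, and leaves room for sublinear convergence otherwise.

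Do these splittings differ only in their constants, or can they differ in the order of convergence? If they can, does the difference survive a perturbation of the data? Assuming that $A$ does not annihilate constant images, we prove the following.

1. With exact subproblem solutions, AM, ADMM, and APD converge linearly on every problem (Theorem 4.2). For AM the limit solves the penalized problem.
2. The gradient splittings of section 3.2 always have image error $o(k^{-1/2})$ and objective error $o(k^{-1})$ (Theorem 4.4). If $A$ is injective, they converge linearly for almost every $f$ (Corollary 4.6).
3. For each $d\ge1$ there are matrices $A$, including matrices of the form (2), and an open set of data for which the gradient splittings satisfy
$$\|u^k-u^*\|\asymp k^{-2^{d-1}/(2^d-1)}$$
from a set of starting points of density one at a solution (Theorem 5.5). The exponents are $1,\frac23,\frac47,\dots$, and they decrease to $\frac12$.

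The third statement is the main result. The image in it is a straight edge, and $A$ fails to see a small triangle of pixels beside the edge. This occurs in inpainting, and in PPI when the sensitivity maps are set to zero there.

Section 2 discusses earlier work, and section 3 states the algorithms. Section 4 contains the general convergence results. Section 5 treats the straight edge.

**Notation.** Images are complex-valued on the periodic $n\times n$ grid, and $N=n^2$. At the pixel $x=(i,j)$,
$$Du(x)=\big(u(i+1,j)-u(i,j),\ u(i,j+1)-u(i,j)\big),$$
and $\|u\|_{TV}=\sum_x|Du(x)|$. The norms $|\cdot|$ and $\|\cdot\|$ are Euclidean, ${}^{\mathsf T}$ is the conjugate transpose, and $\langle y,z\rangle=\operatorname{Re}y^{\mathsf T}z$. We write $X$ for the set of fields $p=(p_1,p_2)$ with $|p(x)|\le1$ for all $x$, and $\Pi_C$ for the projection onto $C$. For a sequence, $\Delta z^k=z^k-z^{k-1}$. Constants implied by $\lesssim$ and $\asymp$ do not depend on the iteration number. Throughout, $A\mathbf 1\ne0$, so $\Phi$ is coercive.

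## 2. Related work.

Linear convergence without strong convexity is usually derived from an error bound. Such bounds are known for the group lasso and related penalties [18, 21]. Their consequences for proximal gradient methods and ADMM are developed in [7, 19]. Lemma 4.1 and Theorem 4.2 apply this established method to (1). They supply one side of our comparison, and we claim no new technique for them.

The gradient splittings include split Bregman [11], BOS [20], and the Chambolle–Pock method [3]. Their common primal-dual form and its proximal point interpretation come from [3, 9, 12]. For general convex problems, Davis and Yin [5] give last-iterate bounds of order $o(k^{-1/2})$ for the residual and objective errors of Douglas–Rachford splitting and ADMM. These are essentially sharp in Hilbert space. Theorem 4.4 doubles the exponent for each problem of the form (1).

Local linear convergence is known for piecewise linear-quadratic problems [1], a class that contains real anisotropic TV but not isotropic TV. Liang, Fadili, and Peyré [14] prove it for primal-dual methods under hypotheses that include a nondegeneracy condition. Gil Torres, Jacobs, and Zhang [10] obtain an explicit local linear rate for ADMM in isotropic TV compressed sensing. Nondegeneracy holds after almost every linear perturbation of a convex function [6], which might suggest that linear convergence is typical. However, varying $f$ produces only perturbations in the range of $A^{\mathsf T}$. Section 5 shows that these need not remove the degeneracy.

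Error bounds with exponent $2^{-d}$, arising from a chain of tangencies, go back to Sturm [17]. They lead to sublinear upper bounds for alternating projections [8] and for averaged iterations [2]. The exponent $1/(2^{d+1}-2)$ that we find for the dual iterates also appears in [8]. Our contribution is to locate such a chain in the TV seminorm, to show that it is stable in the data, and to prove matching upper and lower bounds for the images.

## 3. The algorithms.

Let $U^*$ be the set of minimizers of (1) and $\Phi^*$ the minimum. The saddle points of
$$L(u,p)=H(u)+\langle p,Du\rangle,\qquad p\in X,$$
form a nonempty compact set $U^*\times P^*$. A pair $(u^*,p^*)$ with $p^*\in X$ belongs to it exactly when $\nabla H(u^*)+D^{\mathsf T}p^*=0$ and $\langle p^*,Du^*\rangle=\|u^*\|_{TV}$. For such a pair,

$$\Phi(u)-\Phi^*=\lambda\|A(u-u^*)\|^2+\sum_x\big(|Du(x)|-\langle p^*(x),Du(x)\rangle\big). \tag{3}$$

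In particular, $Au^*$ is the same for all $u^*\in U^*$.

**3.1. The splittings $v=u$ and $v_j=S_ju$.** For fixed $\alpha>0$, AM minimizes $\|v\|_{TV}+H(u)+\alpha\|v-u\|^2$ by the iteration

$$v^{k+1}=\arg\min_v\ \|v\|_{TV}+\alpha\|v-u^k\|^2,\qquad u^{k+1}=\arg\min_u\ H(u)+\alpha\|v^{k+1}-u\|^2. \tag{4}$$

ADMM and APD [4, (25) and (28)] apply the alternating direction method of multipliers, with a penalty $\gamma>0$, to
$$\min\ \|u\|_{TV}+\lambda\|Bv-f\|^2\quad\text{subject to}\quad v=Su,\qquad\text{where } A=BS.$$
In ADMM, $S=I$ and the TV subproblem is solved first. In APD, $S=(S_1;\dots;S_K)$ and it is solved second. In both cases $u^k$ will denote a solution of the TV subproblem, and $v^k$ the solution of the least squares subproblem.

The optimality conditions involve the two monotone relations
$$\{(Su,\mu):S^{\mathsf T}\mu\in\partial\|u\|_{TV}\},\qquad\{(v,2\lambda B^{\mathsf T}(Bv-f))\}.$$
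The first subproblem produces a pair $(y^k,\tilde\mu^k)$ in one of them. The second produces $(\zeta^k,\mu^k)$ in the other, and

$$\Delta\mu^k=\gamma(y^k-\zeta^k),\qquad\tilde\mu^k=-\mu^k-\gamma\Delta\zeta^k. \tag{5}$$

**3.2. The splitting $w=Du$.** Fix $\tau>0$ and a Hermitian matrix $Q\succeq0$, and consider

$$\begin{aligned}
w^{k}&=\arg\min_w\ \textstyle\sum_x|w(x)|+\frac\tau2\|Du^k+b^k-w\|^2,\\
u^{k+1}&=\arg\min_u\ H(u)+\tfrac\tau2\|Du+b^k-w^{k}\|^2+\tfrac12\langle u-u^k,Q(u-u^k)\rangle,\\
b^{k+1}&=b^k+Du^{k+1}-w^{k}.
\end{aligned} \tag{6}$$

Split Bregman is the case $Q=0$. BOS [4, (59)] is the case $Q=2\lambda(\delta I-A^{\mathsf T}A)$ with a constant $\delta\ge\|A\|^2$.

Put $p^k=\tau(Du^k+b^k-w^k)=\Pi_X(\tau(Du^k+b^k))$ and $G=Q+\tau D^{\mathsf T}D$. Since $\tau b^{k+1}=p^k+\tau D\Delta u^{k+1}$, the iteration becomes

$$\nabla H(u^{k+1})+D^{\mathsf T}p^k+G(u^{k+1}-u^k)=0,\qquad p^{k+1}=\Pi_X\big(p^k+\tau D(2u^{k+1}-u^k)\big). \tag{7}$$

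When $G$ is a multiple of the identity, this is the Chambolle–Pock method. We study (7) from an arbitrary $z^0=(u^0,p^0)$, using the semi-inner product $\langle z,z'\rangle_W=\langle z,Wz'\rangle$, where

$$W=\begin{pmatrix}\tau G&-\tau D^{\mathsf T}\\-\tau D&I\end{pmatrix},\qquad\|(u,p)\|_W^2=\tau\langle u,Qu\rangle+\|p-\tau Du\|^2. \tag{8}$$

## 4. Convergence analysis.

Both families of methods are analyzed with the following bound.

**Lemma 4.1.** *Fix a saddle point $(u^*,p^*)$ and $R>0$. There is a constant $C$ such that, for all images $u$ and all fields $w$ with $\|w\|\le R$,*

$$\operatorname{dist}(u,U^*)^2\le C\Big(\|A(u-u^*)\|^2+\|Du-w\|^2+\sum_x\big(|w(x)|-\langle p^*(x),w(x)\rangle\big)\Big). \tag{9}$$

*In particular, $\operatorname{dist}(u,U^*)^2\lesssim\Phi(u)-\Phi^*$ on bounded sets.*

*Proof.* Let $N_x$ be the ray $\{tp^*(x):t\ge0\}$ if $|p^*(x)|=1$, and $\{0\}$ otherwise. By (3),
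$$U^*=\{u:Au=Au^*,\ Du(x)\in N_x\text{ for all }x\},$$
which is a polyhedron. Hoffman's theorem [13] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. Hence
$$\operatorname{dist}(u,U^*)\lesssim\|A(u-u^*)\|+\|Du-w\|+\sum_x\operatorname{dist}(w(x),N_x).$$
At a pixel with $|p^*|=1$, we have
$$\operatorname{dist}(w,N_x)^2\le\big|w-|w|p^*\big|^2=2|w|\big(|w|-\langle p^*,w\rangle\big).$$
At a pixel with $|p^*|<1$, we have $|w|^2\le|w|(|w|-\langle p^*,w\rangle)/(1-|p^*|)$. This proves (9). For the last claim take $w=Du$. ∎

**Theorem 4.2.** *Fix any starting point and any penalty parameter. The AM iterates converge R-linearly to a minimizer of the penalized problem. For ADMM and APD, $\operatorname{dist}(u^k,U^*)$ and $\Phi(u^k)-\Phi^*$ tend to zero R-linearly.*

*Proof.* For AM, eliminate $u$ from the penalized problem. This leaves $\Phi_\alpha(v)=\|v\|_{TV}+H_\alpha(v)$, where
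$$H_\alpha(v)=\big\|(\lambda^{-1}I+\alpha^{-1}AA^{\mathsf T})^{-1/2}(Av-f)\big\|^2.$$
Thus $\Phi_\alpha$ has the form (1). For $k\ge1$ we have $\nabla H_\alpha(v^k)=2\alpha(v^k-u^k)$. The function $\|v\|_{TV}+H(u^k)+\alpha\|v-u^k\|^2$ therefore lies between $\Phi_\alpha(v)$ and $\Phi_\alpha(v)+\alpha\|v-v^k\|^2$. It is strongly convex with minimizer $v^{k+1}$, so for all $v$,
$$\Phi_\alpha(v^{k+1})+\alpha\|v^{k+1}-v\|^2\le\Phi_\alpha(v)+\alpha\|v^k-v\|^2.$$
The distance to each minimizer of $\Phi_\alpha$ is thus nonincreasing. Take for $v$ the minimizer nearest to $v^k$, and apply Lemma 4.1. The distance to the set of minimizers contracts by a fixed factor. Since $\|v^l-v^k\|$ is at most twice that distance for $l\ge k$, the sequence $v^k$ converges R-linearly. So does $u^k$, which is an affine function of $v^k$.

For ADMM and APD, take $u^*\in U^*$ and $\zeta^*=Su^*$. Let $\mu^*=\pm2\lambda B^{\mathsf T}(Au^*-f)$, with the sign for which $(\zeta^*,\mu^*)$ lies in the relation of the second subproblem. Then $(\zeta^*,-\mu^*)$ lies in the other relation. By (5), the classical Lyapunov function $V_k=\gamma\|\zeta^k-\zeta^*\|^2+\gamma^{-1}\|\mu^k-\mu^*\|^2$ satisfies

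$$\begin{aligned}V_{k-1}-V_k={}&\gamma\|\Delta\zeta^k\|^2+\gamma^{-1}\|\Delta\mu^k\|^2+2\langle\Delta\zeta^k,\Delta\mu^k\rangle\\&+2\langle\tilde\mu^k+\mu^*,y^k-\zeta^*\rangle+2\langle\mu^k-\mu^*,\zeta^k-\zeta^*\rangle.\end{aligned} \tag{10}$$

For $k\ge2$ the third term is nonnegative by monotonicity. Of the last two inner products, one equals $2\lambda\|Bv^k-Au^*\|^2$, and the other is at least $\|u^k\|_{TV}-\langle p^*,Du^k\rangle$. Also $\|\Delta\mu^k\|=\gamma\|Su^k-v^k\|$. By (3),
$$\Phi(u^k)-\Phi^*\lesssim V_{k-1}-V_k.$$
Hence $u^k$ is bounded, and Lemma 4.1 gives the same bound for $\operatorname{dist}(u^k,U^*)^2$. Moreover, (5) gives $\|\mu^k-\mu^*\|\lesssim\|Bv^k-Au^*\|+\|\Delta\zeta^k\|$.

Let $\bar V_k$ be the minimum of $V_k$ over $u^*\in U^*$. The preceding bounds give $\bar V_k\le C(V_{k-1}-V_k)$ with $C$ independent of $u^*$. Choosing $u^*$ to minimize $V_{k-1}$ yields $(1+C^{-1})\bar V_k\le\bar V_{k-1}$ and $\Phi(u^k)-\Phi^*\lesssim\bar V_{k-1}$. ∎

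We now turn to (7). For $k\ge1$ define
$$\varepsilon_k=\|\Delta z^k\|_W,\qquad g_k(z)=-\langle z^k-z,\Delta z^k\rangle_W,\qquad h^k=\nabla H(u^k)+D^{\mathsf T}p^k.$$
Let $w^k=D(2u^k-u^{k-1})-\Delta p^k/\tau$, which agrees with (6). This field is normal to $X$ at $p^k$, so (7) says that

$$\tau\,(h^k,\ w^k-Du^k)=-W\Delta z^k,\qquad\langle p^k(x),w^k(x)\rangle=|w^k(x)|. \tag{11}$$

In particular, $\|h^k\|+\|w^k-Du^k\|\lesssim\varepsilon_k$. The next lemma collects standard proximal point estimates.

**Lemma 4.3.** *For $k\ge1$, any $z$, any saddle point $z^*=(u^*,p^*)$, and any $\tilde p\in X$,*

$$\|z^{k-1}-z\|_W^2=\|z^k-z\|_W^2+\varepsilon_k^2+2g_k(z), \tag{12}$$

$$g_k(z^*)/\tau=2\lambda\|A(u^k-u^*)\|^2+\langle p^*-p^k,Du^*\rangle+\langle p^k-p^*,w^k\rangle, \tag{13}$$

$$g_k(u^*,\tilde p)/\tau\ge L(u^k,\tilde p)-\Phi^*, \tag{14}$$

$$\varepsilon_{k+1}^2+\|\Delta z^{k+1}-\Delta z^k\|_W^2\le\varepsilon_k^2. \tag{15}$$

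*The three terms in (13) are nonnegative. The iterates converge to a saddle point $z^\infty$, and*

$$\|z^k-z^*\|\lesssim\|z^{k-1}-z^*\|_W,\qquad\|\Delta z^{k+1}\|\lesssim\varepsilon_k. \tag{16}$$

*Proof.* Identity (12) is the expansion of a square. By (11),
$$g_k(u^*,\tilde p)/\tau=\langle u^k-u^*,\nabla H(u^k)\rangle-\langle p^k,Du^*\rangle+\langle\tilde p,Du^k\rangle+\langle p^k-\tilde p,w^k\rangle.$$
The last term is nonnegative, so convexity of $H$ gives (14). Taking $\tilde p=p^*$ gives (13). Subtracting consecutive instances of (11) gives
$$\langle\Delta z^{k+1},\Delta z^k-\Delta z^{k+1}\rangle_W=\tau\big(2\lambda\|A\Delta u^{k+1}\|^2+\langle\Delta p^{k+1},\Delta w^{k+1}\rangle\big)\ge0,$$
which is (15).

The matrix $G+2\lambda A^{\mathsf T}A$ is positive definite. A step of (7) is therefore a Lipschitz function of $(Qu,\ p-\tau Du)$, and its fixed points are the saddle points. This proves (16). By (12) and (16), the iterates are bounded and $\Delta z^k\to0$. Any cluster point is thus a saddle point, and (12) and (16) applied to it give convergence. ∎

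Write $r_k=\|z^k-z^\infty\|_W$. Lemma 4.3 alone gives $\sum_{l>k}\varepsilon_l^2\le r_k^2$, and hence $\varepsilon_k=o(k^{-1/2})$. The main step in the next proof replaces one factor $r_k$ by $\varepsilon_k$.

**Theorem 4.4.** *For every problem (1) and every starting point, the iterates (7) satisfy*
$$\varepsilon_k=o(k^{-1}),\qquad\Phi(u^k)-\Phi^*=o(k^{-1}),\qquad\operatorname{dist}(u^k,U^*)=o(k^{-1/2}).$$
*If $r_k=O(k^{-\theta})$ with $\theta>0$, the three quantities are $O(k^{-1-\theta})$, $O(k^{-1-\theta})$, and $O(k^{-1/2-\theta})$.*

*Proof.* Apply Lemma 4.1 with $w=w^k$ and use (13). For each fixed saddle point $z^*$,

$$\operatorname{dist}(u^k,U^*)^2\lesssim g_k(z^*)+\varepsilon_k^2. \tag{17}$$

By (11), $\Phi(u^k)\le L(u^k,p^k)+C\varepsilon_k$. By convexity, $L(u^k,p^k)\le\Phi^*+\langle h^k,u^k-u^*\rangle$. Taking $z^*=z^\infty$ in (17), we obtain

$$\Phi(u^k)-\Phi^*\lesssim\varepsilon_k,\qquad\operatorname{dist}(u^k,U^*)^2\lesssim\varepsilon_kr_{k-1}. \tag{18}$$

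We claim that, for $k\ge1$,

$$\sum_{l>k}\varepsilon_l^2\lesssim\varepsilon_kr_{k-1}. \tag{19}$$

Put $L_l=L(u^l,p^l)$, so that $L_l\to\Phi^*$. For $l\ge2$ we have $\langle\Delta p^l,w^l\rangle\ge0$. Thus (11) gives
$$\varepsilon_l^2/\tau\le-\langle h^l,\Delta u^l\rangle+\langle\Delta p^l,Du^l\rangle.$$
Convexity of $H$ gives $L_l-L_{l-1}\ge\langle h^{l-1},\Delta u^l\rangle+\langle\Delta p^l,Du^l\rangle$. Therefore

$$\frac1\tau\sum_{l>k}\varepsilon_l^2\le\Phi^*-L_k-\sum_{l>k}\langle h^l+h^{l-1},\Delta u^l\rangle. \tag{20}$$

Since $\Phi^*\le L(u^k,p^\infty)$ and $\langle p^\infty-p^k,w^k\rangle\le0$,
$$\Phi^*-L_k\le\langle p^\infty-p^k,Du^k-w^k\rangle\lesssim r_{k-1}\varepsilon_k.$$

To estimate the last sum in (20), let $Y$ be the real span of $U^*-u^\infty$. We split $\Delta u^l$ into its components in $Y$ and $Y^\perp$.

For $u^*\in U^*$ we have $A(u^*-u^\infty)=0$, and hence
$$\langle h^l,u^*-u^\infty\rangle=\langle p^\infty-p^l,Du^\infty\rangle-\langle p^\infty-p^l,Du^*\rangle.$$
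By (13), its modulus is at most $\big(g_l(z^\infty)+g_l(u^*,p^\infty)\big)/\tau$. For each saddle point $z^*$, (12) gives
$$2\sum_{l\ge k}g_l(z^*)\le\|z^{k-1}-z^*\|_W^2-\|z^\infty-z^*\|_W^2\lesssim r_{k-1}.$$
Finitely many vectors $u^*-u^\infty$ span $Y$, so $\sum_{l\ge k}\|\Pi_Yh^l\|\lesssim r_{k-1}$. Also $\|\Delta u^l\|\lesssim\varepsilon_k$ for $l>k$. The components in $Y$ thus contribute $O(\varepsilon_kr_{k-1})$.

Next let $x^l=\Pi_{Y^\perp}(u^l-u^\infty)$, so that $\|x^l\|\le\operatorname{dist}(u^l,U^*)$. By (17) and (12), $\sum_{l\ge k}\|x^l\|^2\lesssim r_{k-1}^2$. By (11) and (15), $\sum_{l>k}\|\Delta h^l\|^2\lesssim\varepsilon_k^2$. Summation by parts gives
$$-\sum_{l>k}\langle h^l+h^{l-1},\Delta x^l\rangle=2\langle h^k,x^k\rangle+\sum_{l>k}\langle\Delta h^l,x^l+x^{l-1}\rangle.$$
This is $O(\varepsilon_kr_{k-1})$ by the Cauchy–Schwarz inequality, and (19) follows.

Since $\varepsilon_k$ is nonincreasing, (19) gives $k\varepsilon_{2k}^2\lesssim\varepsilon_kr_{k-1}$. For $\theta\ge0$ put $\beta_k=k^{1+\theta}\varepsilon_k$. Then $\beta_{2k}^2\lesssim\beta_kk^\theta r_{k-1}$, and so
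$$\beta_{2k}\le\tfrac12\beta_k+Ck^\theta r_{k-1}.$$
Iterating along powers of two and using monotonicity in between, we get $\limsup\beta_k\le C'\limsup k^\theta r_{k-1}$. Now use (18), with $\theta=0$ for the first assertion. ∎

For finer results we need the distance $s_k$ from $z^k$ to $U^*\times P^*$ in the seminorm (8). By (12), $s_k$ is nonincreasing and $r_k\le2s_k$.

**Lemma 4.5.** *Suppose that $U^*=\{u^*\}$ and $p^\circ\in P^*$. Let $\Lambda$ be a set of pixels such that $|p^\circ|<1$ off $\Lambda$, and put*
$$\eta_k^2=\varepsilon_k^2+\|A(u^k-u^*)\|^2+\|u^*\|_{TV}-\langle p^k,Du^*\rangle.$$
*Then, for $k\ge1$,*

$$\eta_k^2\lesssim s_{k-1}^2-s_k^2,\qquad\|D^{\mathsf T}(p^k-p^\circ)\|+\sum_{x:\,Du^*(x)\ne0}|p^k(x)-p^\circ(x)|\lesssim\eta_k, \tag{21}$$

$$\operatorname{dist}(p^k,P^*)\lesssim\eta_k+\sum_{x\in\Lambda}|p^k(x)-p^\circ(x)|. \tag{22}$$

*Proof.* The first bound follows from (12) and (13) at the saddle point nearest to $z^{k-1}$. For the second, note that $D^{\mathsf T}(p^k-p^\circ)=h^k-2\lambda A^{\mathsf T}A(u^k-u^*)$. Also use the inequality

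$$|p-q|^2\le2(1-\langle p,q\rangle)\qquad\text{for }|p|\le1=|q|. \tag{23}$$

For (22), let
$$\mathcal S_0=\{\nu:D^{\mathsf T}\nu=0,\ \nu=0\text{ on }\Lambda\}.$$
Then $X\cap(p^\circ+\mathcal S_0)\subset P^*$. Let $p'$ be the projection of $p^k$ onto $p^\circ+\mathcal S_0$, and put $t=\|p'-p^k\|$. By linear algebra and (21), $t$ is bounded by a constant times the right side of (22). If $|p^\circ|\le1-c$ off $\Lambda$, then $(cp'+tp^\circ)/(c+t)$ lies in $X\cap(p^\circ+\mathcal S_0)$ and is within $O(t)$ of $p^k$. ∎

**Corollary 4.6.** *If $A$ is injective, then for almost every $f$ the iteration (7) converges R-linearly from every starting point.*

*Proof.* For a finite convex function $\varphi$ and almost every $y$, any minimizer $u$ of $\varphi-\langle y,\cdot\rangle$ has $y$ in the relative interior of $\partial\varphi(u)$ [6]. Apply this to $\varphi=\|\cdot\|_{TV}+\lambda\|A\cdot\|^2$ and $y=2\lambda A^{\mathsf T}f$, noting that $A^{\mathsf T}$ is onto. Linear maps commute with relative interiors [16, Thm. 6.6]. Hence, for almost every $f$, some $p^\circ\in P^*$ has $|p^\circ|<1$ off the support $\Lambda$ of $Du^*$. Injectivity gives $\|u^k-u^*\|\lesssim\eta_k$. Lemma 4.5 then yields $s_k^2\lesssim s_{k-1}^2-s_k^2$. ∎

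## 5. A straight edge beside unobserved pixels.

This section shows that Corollary 4.6 fails without injectivity, and that the exponents in Theorem 4.4 cannot be raised.

**5.1. The problem and its data.** Fix $d\ge1$ and an even $n\ge2d+4$. Number the columns $i=-n/2+1,\dots,n/2$. Let $\chi$ be the image equal to $1$ for $i\ge1$ and to $0$ for $i\le0$. The unobserved set is the triangle
$$\Omega=\{(-i,j):0\le i<j\le d\}.$$
We assume that

$$Ay=0\text{ for every }y\text{ supported in }\Omega,\qquad A\text{ is injective on }\operatorname{span}\{\mathbf 1,\chi\}. \tag{24}$$

Let $\Lambda_0$ consist of the columns $0$ and $n/2$, which form the support of $D\chi$. Put
$$\Lambda_i=\{(-i,j):i\le j\le d\}\quad(1\le i\le d),\qquad\Lambda=\Lambda_0\cup\dots\cup\Lambda_d.$$
The set $\Lambda_d$ is a single pixel, which we call the apex. Let $e$ be the field equal to $(-1,0)$ on column $n/2$, to $(1,0)$ on the rest of $\Lambda$, and to zero elsewhere.

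At a pixel $(-i,j)\in\Omega$,

$$D^{\mathsf T}p(-i,j)=p_1(-i-1,j)-p_1(-i,j)+p_2(-i,j-1)-p_2(-i,j). \tag{25}$$

The first term is evaluated on $\Lambda_{i+1}$, and the others on $\Lambda_i$. Every pixel of $\Lambda_{i+1}$ occurs in this way. In particular, $D^{\mathsf T}p=0$ on $\Omega$ whenever $p$ is a multiple of $e$ on $\Lambda$.

For $c\in\mathbb C$, $a\in\mathbb C\setminus\{0\}$, and a field $p'$ that vanishes on $\Lambda$ and has $|p'|<1$ everywhere, set

$$u^*=c\mathbf 1+a\chi,\qquad p^\circ=\frac a{|a|}e+p',\qquad\Psi(c,a,p')=2\lambda A^{\mathsf T}Au^*+D^{\mathsf T}p^\circ. \tag{26}$$

Let $\mathcal D$ be the set of data $f$ for which $2\lambda A^{\mathsf T}f$ is a value of $\Psi$. For such $f$, the pair $z^\circ=(u^*,p^\circ)$ is a saddle point.

**Lemma 5.1.** *Under (24), the set $\mathcal D$ is open, and $U^*=\{u^*\}$ for $f\in\mathcal D$. If the null space of $A$ consists exactly of the images supported in $\Omega$, then (24) holds and $\mathcal D$ is nonempty.*

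*Proof.* We first show that if $Dy=0$ off $\Lambda$, then $y$ agrees off $\Omega$ with some $c'\mathbf 1+a'\chi$. Clearly $y$ is constant on the columns $1,\dots,n/2$. Consider a pixel outside $\Omega$ in one of the columns $-n/2+2,\dots,0$. Its left neighbor lies outside $\Lambda$, hence outside $\Omega$, and carries the same value of $y$. Moving left, we reach column $-n/2+1$. This column misses $\Lambda$, so $y$ is constant on it.

By (3), any minimizer has zero gradient off $\Lambda$ and zero vertical differences on $\Lambda$. It therefore equals some $c'\mathbf 1+a'\chi$ everywhere. By (24) it equals $u^*$.

By (24) and (25), $\Psi$ takes values in the space $E$ of images vanishing on $\Omega$. This space contains the range of $A^{\mathsf T}$. Openness follows if the derivative of $\Psi$ is everywhere onto $E$.

Let $y\in E$ be orthogonal to the range of the derivative. Varying $p'$ shows that $Dy=0$ off $\Lambda$, so $y=c'\mathbf 1+a'\chi$ off $\Omega$. Varying $(c,a)$ in the direction $(c',a')$ gives
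$$0=2\lambda\|A(c'\mathbf 1+a'\chi)\|^2+2n\langle\omega,a'\rangle,$$
where $\omega$ is the derivative of $a/|a|$ in the direction $a'$. The last term is nonnegative, because $a/|a|$ is the gradient of a convex function. Thus $c'=a'=0$ and $y=0$.

Under the final hypothesis the range of $A^{\mathsf T}$ is all of $E$. Every value of $\Psi$ then arises from some $f$. ∎

For instance, take any injective PPI matrix (2) and set its sensitivities to zero on $\Omega$. The next example shows that, for inpainting, $\mathcal D$ contains the noise-free data of the edge. It therefore also contains every sufficiently small perturbation of that data.

**Example 5.2.** Let $A$ be restriction to the complement of $\Omega$, and let $n\ge16d(d+1)$ be a multiple of $4$. Then $f=a_0A\chi$ lies in $\mathcal D$ whenever $\lambda a_0\ge5/n$.

To verify this, put $t=2n/(n^2/2-|\Omega|)$, so that $4/n\le t\le5/n$. Take
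$$c=\frac t{2\lambda},\qquad a=a_0-\frac{t+4/n}{2\lambda}>0.$$
We need $D^{\mathsf T}p^\circ=4/n$ where $\chi=1$, and $D^{\mathsf T}p^\circ=-t$ at the other observed pixels.

On the columns $0\le i\le n/2$, take $p^\circ=(1-4i/n,\,0)$. On the remaining columns, take $p_2^\circ=0$ except in column $-n/4$, and solve for $p_1^\circ$ row by row from the two edges toward that column. Then $p^\circ=e$ on $\Lambda$, $|p^\circ_1|<1$ off $\Lambda$, and $|p^\circ_1|\le1/4$ in column $-n/4$.

The equations in that column read
$$p_2^\circ(-n/4,j-1)-p_2^\circ(-n/4,j)=t\,(n_j-|\Omega|/n),$$
where $n_j$ counts the pixels of $\Omega$ in row $j$. The right sides sum to zero, so there is a solution with $|p_2^\circ|\le t|\Omega|\le5/32$. Hence $|p^\circ|<1$ off $\Lambda$.

**5.2. The dual problem near its solutions.** From now on assume (24) and fix $f\in\mathcal D$. Multiplying $f$ and the iterates by a unit complex number, we may suppose that $a>0$. Put
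$$m=2^{d+1},\qquad\theta=\frac1{m-2}.$$
Let $\mathcal S_0$ be the space in the proof of Lemma 4.5. Let $\mathcal S\supset\mathcal S_0$ consist of the fields $\nu$ with $D^{\mathsf T}\nu=0$ that vanish on $\Lambda$, except possibly for their second component at the apex.

We shall use the elementary loop $\ell^{i,j}$. Its first component is $1$ at $(i,j)$ and $-1$ at $(i,j+1)$. Its second component is $-1$ at $(i,j)$ and $1$ at $(i+1,j)$. All other entries vanish, and $D^{\mathsf T}\ell^{i,j}=0$.

The loop $\ell^{-d-1,d}$ lies in $\mathcal S\setminus\mathcal S_0$. Hence the affine map
$$\nu(z)=\Pi_{\mathcal S\cap\mathcal S_0^\perp}(p-p^\circ),\qquad z=(u,p),$$
is not identically zero. It measures the slowest component of the error.

**Lemma 5.3.** *For $k\ge1$,*
$$\operatorname{dist}(p^k,P^*)\lesssim\eta_k^{2/m},\qquad\operatorname{dist}(p^k,p^\circ+\mathcal S)\lesssim\eta_k^{4/m}.$$
*The constants are uniform for starting points in a bounded set.*

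*Proof.* The numbers $\eta_k$ are uniformly bounded. Let $\xi_i=\max_{\Lambda_i}|p^k-e|$. By (21), $\xi_0\lesssim\eta_k$, and $|D^{\mathsf T}p^k|\lesssim\eta_k$ on $\Omega$. By (25), $|p_1^k-1|\lesssim\xi_i+\eta_k$ on $\Lambda_{i+1}$. Then (23) gives
$$\xi_{i+1}^2\lesssim\xi_i+\eta_k.$$
Hence $\xi_i\lesssim\eta_k^{2^{-i}}$, and (22) gives the first bound.

The linear equations defining $\mathcal S$ involve only $D^{\mathsf T}\nu$, the values on $\Lambda_0,\dots,\Lambda_{d-1}$, and the first component at the apex. The field $p^k-p^\circ$ satisfies them up to $O(\eta_k^{2^{1-d}})$. This gives the second bound. ∎

In the other direction, one can move along $\mathcal S$ at very little cost in the dual objective.

**Lemma 5.4.** *Let $\bar p\in p^\circ+\mathcal S_0$ and $\nu\in\mathcal S$, with $\|\bar p-p^\circ\|$ and $\|\nu\|$ sufficiently small. Then there is $\tilde p\in X$ such that*
$$\|\tilde p-\bar p-\nu\|\le C\|\nu\|^2,\qquad\inf_uL(u,\tilde p)\ge\Phi^*-C\|\nu\|^m,$$
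*where $C$ is independent of $\bar p$ and $\nu$.*

*Proof.* For $1\le i\le d$ let
$$\phi^i=-\sum_{j=i}^d(j-i+1)\,\ell^{-i,j}.$$
Then $D^{\mathsf T}\phi^i=0$, and all entries of $\phi^i$ have modulus at most $d$. Its first component is supported in column $-i$ and equals $-1$ on $\Lambda_i$. Its second component is supported in the columns $-i$ and $-i+1$.

Put $t_{d+1}=\|\nu\|$ and $t_i=(2d\,t_{i+1})^2$ for $i=d,\dots,0$. For small $\|\nu\|$ we have $t_0\le\dots\le t_{d+1}\le1$ and $t_0\le C\|\nu\|^m$. Define
$$p=\bar p+\nu+\sum_{i=1}^dt_i\phi^i,\qquad\tilde p=\frac p{1+t_0}.$$
On $\Lambda_i$ with $i\ge1$, we have $p_1=1-t_i$ and $|p_2|\le2d\,t_{i+1}=\sqrt{t_i}$. Hence $|p|^2\le(1-t_i)^2+t_i\le1$ there. On $\Lambda_0$ we have $|p|^2\le1+t_0$, and off $\Lambda$ we have $|p|<1$. Thus $\tilde p\in X$, and the first bound holds.

Let $t=t_0/(1+t_0)$. Since $D^{\mathsf T}\tilde p=(1-t)D^{\mathsf T}p^\circ$,
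$$L(u,\tilde p)=\Phi^*-t\|u^*\|_{TV}+\lambda\|A(u-u^*)\|^2+2\lambda t\langle Au^*-f,A(u-u^*)\rangle.$$
This is at least $\Phi^*-t\|u^*\|_{TV}-\lambda t^2\|Au^*-f\|^2$. ∎

**5.3. The exact rate.** Note that $\frac12+\theta=2^{d-1}/(2^d-1)$.

**Theorem 5.5.** *Assume (24), let $f\in\mathcal D$, and let $z^\circ=(u^*,p^\circ)$ be as in (26). Fix any $\tau>0$ and $Q\succeq0$ in (7).*

(a) *From every starting point,*
$$\|u^k-u^*\|=O(k^{-1/2-\theta}),\qquad\Phi(u^k)-\Phi^*=O(k^{-1-\theta}).$$

(b) *For every $\kappa>0$ there is $r>0$ with the following property. If*

$$\|z^0-z^\circ\|<r\quad\text{and}\quad\|\nu(z^0)\|>\kappa\|z^0-z^\circ\|, \tag{27}$$

*then $\|u^k-u^*\|\asymp k^{-1/2-\theta}$ for large $k$, and $\limsup k^{1+\theta}\big(\Phi(u^k)-\Phi^*\big)>0$.*

*The union over $\kappa$ of the sets (27) is open and has Lebesgue density one at $z^\circ$.*

*Proof.* By (17), $\|u^k-u^*\|^2\lesssim g_k(z^\circ)+\varepsilon_k^2\lesssim\varepsilon_k\le\eta_k$. Since $m\ge4$, Lemma 5.3 and (21) give

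$$s_k^m\lesssim\eta_k^2\lesssim s_{k-1}^2-s_k^2. \tag{28}$$

Consequently $s_k$ stays in an interval $(s/2,s]$ for $O(s^{2-m})$ steps. Summing over dyadic $s$ gives $s_k=O(k^{-\theta})$. Theorem 4.4 now proves (a), and also gives $\varepsilon_k=O(k^{-1-\theta})$.

For (b), we first prove that $s_k\gtrsim k^{-\theta}$. By (8),
$$\langle(u,p),(0,\nu)\rangle_W=\langle p,\nu\rangle\qquad\text{for }\nu\in\mathcal S.$$
By (12), $\|z^k-z^\circ\|_W=O(r)$ for all $k$. Also $P^*\subset p^\circ+\mathcal S_0$: this follows from the proof of Lemma 5.3 applied to a run started at a saddle point, for which $\eta_k=0$.

For small $r$, the saddle point nearest to $z^k$ is therefore $\bar z=(u^*,\bar p)$, where $\bar p=p^\circ+\Pi_{\mathcal S_0}(p^k-p^\circ)$ lies within $O(r)$ of $p^\circ$. Moreover,

$$s_k^2=\|\nu(z^k)\|^2+\operatorname{dist}_W\big(z^k,\ \{u^*\}\times(p^\circ+\mathcal S)\big)^2. \tag{29}$$

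Call an index $k$ *good* if $\|\nu(z^k)\|\ge\kappa_1s_k>0$. By (27), the index $0$ is good for some $\kappa_1\in(0,\frac12]$ depending only on $\kappa$ and $W$. The constants in the next argument may depend on $\kappa_1$, but are uniform for small $r$.

Let $k$ be good, put $s=s_k$, and let $\bar z$ be as above. Apply Lemma 5.4 to
$$\nu=\frac{4s^2}{\|\nu(z^k)\|^2}\,\nu(z^k),\qquad\|\nu\|\le\frac{4s}{\kappa_1},$$
and put $\tilde z=(u^*,\tilde p)$. By (12) and (14), for $l\ge0$,
$$\|z^{k+l}-\tilde z\|_W^2\le\|z^k-\tilde z\|_W^2+Cls^m.$$
Expand both squares about $\bar z$. Since $\|z^{k+l}-\bar z\|_W\le s$ and $\tilde z-\bar z=(0,\nu)+O(s^2)$, we get
$$2\langle\nu(z^{k+l}),\nu\rangle\ge8s^2-s^2-Cs^3-Cls^m.$$
Let $J=\lfloor s^{2-m}/C\rfloor$, which is at least $2$ for small $r$. The right side is at least $4s^2$ when $l\le J$ and $r$ is small. Hence

$$\|\nu(z^{k+l})\|\ge\tfrac12\|\nu(z^k)\|\ge\tfrac12\kappa_1s\qquad(0\le l\le J). \tag{30}$$

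We next find a later good index. By (12), some $k'\in(k+J/2,\,k+J]$ satisfies
$$\varepsilon_{k'}^2+g_{k'}(\bar z)\lesssim s^2/J\lesssim s^m.$$
Thus $\eta_{k'}\lesssim s^{m/2}$. The fields $\bar p$ and $p^\circ$ agree on $\Lambda$, and off $\Lambda$ their moduli are bounded away from $1$. Comparing (13) pixel by pixel gives $g_{k'}(z^\circ)\lesssim g_{k'}(\bar z)$. By (17), $\|u^{k'}-u^*\|\lesssim s^{m/2}\le s^2$.

By Lemma 5.3, the distance in (29) at the index $k'$ is therefore $O(s^2)$. For small $r$, (29) and (30) show that $k'$ is good.

By induction there are good indices $0=k_0<k_1<\cdots$ such that
$$k_{j+1}-k_j\gtrsim s_{k_j}^{2-m},\qquad s_k\ge\tfrac12\kappa_1s_{k_j}\quad(k_j\le k\le k_{j+1}).$$
For $k_{j+1}\le k\le k_{j+2}$ we then have $k\gtrsim s_{k_j}^{2-m}$ and $s_k\gtrsim s_{k_j}$. This proves $s_k\gtrsim k^{-\theta}$.

We now pass to the images. By (28), $\eta_k\gtrsim k^{-m\theta/2}=k^{-1/2-\theta}$. On $\Lambda_0$ we have $w^k\to ae\ne0$, so $p^k=w^k/|w^k|$ there for large $k$. Hence
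$$\|u^*\|_{TV}-\langle p^k,Du^*\rangle=\frac a2\sum_{\Lambda_0}|p^k-e|^2\lesssim\|w^k-Du^*\|^2.$$
It follows that

$$\eta_k\lesssim\|u^k-u^*\|+\varepsilon_k. \tag{31}$$

Since $\varepsilon_k=O(k^{-1-\theta})$, we conclude that $\|u^k-u^*\|\gtrsim k^{-1/2-\theta}$.

It remains to treat the objective. Off $\Lambda$ we have $|p^\infty|<1$. Thus, for large $l$, $w^l=0$ and $\Delta p^l=\tau D(2u^l-u^{l-1})$ off $\Lambda$. By (3),
$$\sum_{x\notin\Lambda}|p^k(x)-p^\infty(x)|\lesssim\sum_{l\ge k}\big(\Phi(u^l)-\Phi^*\big).$$
We have $\|p^k-p^\infty\|\ge s_k-C\|u^k-u^*\|\gtrsim k^{-\theta}$. By Lemma 5.3, (31), and (a), the field $p^k-p^\infty$ is within $O(k^{-2\theta})$ of $\mathcal S$.

An element of $\mathcal S$ that vanishes off $\Lambda$ is zero, because $D^{\mathsf T}$ annihilates no field with a single nonzero entry. The left side above is therefore at least a constant times $k^{-\theta}$. This excludes $\Phi(u^l)-\Phi^*=o(l^{-1-\theta})$.

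Finally, the second condition in (27) defines an open cone with vertex $z^\circ$. The fraction of a ball about $z^\circ$ that this cone omits tends to zero with $\kappa$. ∎

*Remark.* The density statement also holds in the variables of (6). Suppose that $(u^0,b^0)$ is at a small distance $t$ from $(u^*,p^\circ/\tau)$. Then $\|z^0-z^\circ\|=O(t)$. The projection defining $p^0$ changes nothing off $\Lambda$, and changes the second component at the apex by $O(t^2)$. Hence $\nu(z^0)=\Pi_{\mathcal S\cap\mathcal S_0^\perp}(\tau b^0-p^\circ)+O(t^2)$.

## 6. Conclusions.

The choice of splitting can change the order of convergence in isotropic TV reconstruction. With exact subproblem solutions, the sublinear regime left open in [4] does not occur for problem (1). It does occur for split Bregman, BOS, and the Chambolle–Pock method, and it persists on an open set of data. One unobserved pixel beside a straight edge gives an image error of order $1/k$. Larger triangles give orders approaching the universal bound $k^{-1/2}$.

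The comparison counts outer iterations. Each step of AM, ADMM, or APD contains a TV denoising problem, whose cost we have not estimated. The open set consists of data for a fixed matrix $A$, and we make no claim of stability under perturbations of $A$. The lower bound is proved for the starting points (27), and we have not determined whether the run started at zero enters this set. Methods with variable step sizes are not covered.
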